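# Convergence and resonance of the Riemannian conjugate subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate subgradient method without restarts is a descent method for nonsmooth optimization that needs no quadratic programming subproblems. Its limit is known to be stationary when the iterates converge, but it has been open whether a bounded run must have any stationary cluster point. This paper settles the question for exact line search. The answer is positive for a generic maximum of smooth functions on any complete Riemannian manifold. It is negative in general, even for a convex piecewise linear function of two variables and an open set of starting points. For that class of functions the obstruction is arithmetic: failure forces a certain linear form in logarithms to be an integer. By Baker's theorem, the method therefore succeeds whenever the slopes are algebraic, either finitely or with error exactly $k^{-1/2+o(1)}$. Finally, we give an explicit maximum of three rational functions on the sphere for which the iterates are attracted to a nonstationary triangle.

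## 1 Introduction

We study the Riemannian optimization problem

$$\min_{x\in\mathcal M} f(x),\qquad f=\max\{f_1,\dots,f_p\},\tag{1.1}$$

where $\mathcal M$ is a complete $n$-dimensional Riemannian manifold and the $f_i$ are smooth.

For smooth objectives, the conjugate gradient method of Fletcher and Reeves [6] has a classical convergence theory. Zoutendijk [20] proved that, with exact line search and a Lipschitz gradient, every bounded run has a stationary cluster point. Ring and Wirth [14] and Sato and Iwai [15] obtained Riemannian versions. Powell [13] observed that the method can circle slowly around the minimizer of a planar quadratic, and Das Gupta et al. [5] studied its worst-case rates.

For nonsmooth convex objectives, Wolfe [18] and Lemaréchal [11] introduced conjugate subgradient methods. Wolfe's convergence proof relies on resetting the search direction. Bethke et al. [4] dispensed with resets and allowed nonconvex semismooth functions. They proved that a convergent run has a stationary limit. Tang et al. [16] extended this method and result to manifolds. For a run with several cluster points, they state that zero lies in the convex hull of the union of the subdifferentials at those points. Such a condition does not imply that any cluster point is stationary, even for convex $f$.

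Failure on nonsmooth convex functions is known for other methods; see Asl and Overton [1] for the gradient method and Xie [19] for BFGS. In those examples the iterates converge to a nonstationary point. The result of [4] excludes that mechanism here.

The aim of this paper is to decide whether Zoutendijk's theorem holds for the method of [4, 16]. We work with exact line search and prove four results.

- For a generic problem (1.1), every run in a bounded sublevel set has a stationary cluster point (Theorem 4.1).
- For convex piecewise linear functions on $\mathbb R^2$ with algebraic slopes, every run succeeds, and we determine the exact exponent of its rate (Theorem 4.2).
- The hypothesis on the slopes cannot be dropped. The method fails on a maximum of 21 affine functions, from an open set of starting points (Theorem 5.1).
- On the sphere, the method fails on an explicit function with rational coefficients (Theorem 5.2). This example also contradicts the convex hull statement of [16].

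The last three results share one mechanism. Late in a run, the iterates travel around a level set. At each corner, the direction turns in small increments until it overshoots the next side, and the decrease along that side is proportional to the overshoot. The method fails when the increments fit the corners so well that the overshoots tend to zero fast enough.

For the Euclidean norm, the direction recursion is the spiral of Theodorus, whose equidistribution was studied by Hlawka [8]. Our counterexamples use two ideas from dynamical systems, namely Ważewski's shooting argument [17] and capture into resonance [12].

Section 2 collects the tools we use. Section 3 describes the method and its motion along polygonal level sets. Section 4 contains the convergence results, Section 5 the counterexamples, and Section 6 concluding remarks.

## 2 Preliminaries

The Clarke subdifferential $\partial f(x)$ of (1.1) is the convex hull of the gradients of the pieces active at $x$. The point $x$ is *stationary* if $0\in\partial f(x)$. In an oriented Euclidean plane, $J$ denotes the counterclockwise quarter turn. We write $a\asymp b$ if $a/b$ lies between two positive constants.

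We use the following classical results.

*Baker's theorem* [3, Chapter 2]. A nonzero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental.

*Weyl's and Kronecker's theorems* [10]. Let $\pi$ be a real polynomial of degree one or two with irrational leading coefficient, and let $F$ be 1-periodic and Riemann integrable. Then $M^{-1}\sum_{m=1}^MF(\pi(m))\to\int_0^1F$, uniformly in the other coefficients of $\pi$. Every half-line of irrational slope is dense in $\mathbb R^2/\mathbb Z^2$.

*Thom's transversality theorem* [7]. Given countably many submanifolds of jet bundles, the smooth maps whose jets are transverse to all of them form a residual set in the Whitney $C^\infty$ topology. The same holds, with the same proof, for jet bundles pulled back to the unit tangent bundle.

## 3 Riemannian conjugate subgradient method

### 3.1 Algorithm description

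**Algorithm 1.** Choose $x_1\in\mathcal M$ and $g_1\in\partial f(x_1)$, and set $\eta_1=-g_1$. For $k=1,2,\dots$, stop if $g_k=0$, and otherwise proceed as follows.

1. Let $t_k$ be the smallest $t\ge0$ at which $t\mapsto f(\exp_{x_k}(t\eta_k))$ has a nonnegative right derivative. Set $x_{k+1}=\exp_{x_k}(t_k\eta_k)$, and let $\bar\eta_k$ be the parallel transport of $\eta_k$ along this step.
2. Choose $g_{k+1}\in\partial f(x_{k+1})$ orthogonal to $\bar\eta_k$.
3. Let $\eta_{k+1}$ be the element of least norm in the segment $[-g_{k+1},\bar\eta_k]$.

This is the method of [16] with the exponential retraction and exact line search. Since $\langle g_k,\eta_k\rangle<0$, the vector $-\eta_k$ is an ascent direction, so negative steps are never needed. The two one-sided derivatives at $t_k$ enclose zero, so Step 2 is possible. Our positive results allow any choice in Step 2, and in our counterexamples the choice is unique. For convex $f$, Step 1 returns the nearest minimizer on the line.

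Put $d_k=-\eta_k/\|\eta_k\|^2$, and let $\bar d_k$ be its transport. Step 3 becomes

$$d_{k+1}=\bar d_k+\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|d_k\|^2=\sum_{j\le k}\frac1{\|g_j\|^2}.\tag{3.1}$$

These identities appear in [4, 16]. The iterates move in the direction $-d_k$.

### 3.2 Search direction

A *corner* is a pair of nonzero plane vectors $(a_-,a_+)$ such that the counterclockwise angle from $a_-$ to $a_+$ lies in $(0,\pi)$. Set $h_\pm=1/\|a_\pm\|$ and $e_\pm=h_\pm Ja_\pm$, and define $v$ by $\langle a_\pm,v\rangle=1$. Let $\chi_\pm\in(-\pi/2,\pi/2)$ be the angle from $v$ to $a_\pm$. We attach to the corner the positive numbers

$$T=\frac{\operatorname{artanh}\sin\chi_+-\operatorname{artanh}\sin\chi_-}{\|v\|},\qquad P=\langle v,e_--e_+\rangle=\|v\|(\sin\chi_+-\sin\chi_-).\tag{3.2}$$

The next lemma rests on the fact that the updates at a corner can be solved in closed form.

**Lemma 3.1.** *Suppose that the method arrives at a point with $\partial f(x)=[a_-,a_+]$, carrying a vector $d^-$ with $\langle d^-,e_-\rangle<0$ and $\tau_-:=\langle a_-,d^-\rangle\in[0,2]$. Let $\rho=\|2d^--v\|$ be large. Then, after some number $N$ of updates, the method leaves with a vector $d^+$ such that*

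$$\langle d^+,e_+\rangle<0,\qquad \tau_+:=\langle a_+,d^+\rangle\in(0,1],\qquad\|2d^+-v\|=\rho.$$

*With $\sigma_\pm=2\tau_\pm-1$, we have*

$$\sigma_+-\sigma_-=2N-T\rho+\frac1\rho\Big(\frac{\|v\|^2T}3+\frac{\langle v,e_+\rangle\sigma_+^2-\langle v,e_-\rangle\sigma_-^2}2\Big)+O(\rho^{-2}),\tag{3.3}$$

*uniformly over compact sets of corners.*

*Proof.* As long as $Jd$ lies in the cone spanned by $a_\pm$, the method stays at $x$, and $g$ is the point of $[a_-,a_+]$ on the ray through $Jd$. Since $\langle g,v\rangle=1$, the vector $g/\|g\|^2$ is the projection of $v$ onto $d^\perp$. In terms of $w=2d-v$, the update reads

$$w'=v+\frac{\|w\|^2-\|v\|^2}{\|w+v\|^2}(w+v).$$

Moreover, $\|w'\|^2-\|w\|^2=4(1-\langle g,v\rangle)/\|g\|^2=0$. Each update therefore turns $d$ counterclockwise by an angle $\asymp1/\rho$, until $\langle a_+,d\rangle$ becomes positive. If the last nonpositive value of $\langle a_+,d\rangle$ is $-t$, then $g=a_++O(t/\rho)$ and $\tau_+=1-t+O(t/\rho)\le1$.

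Let $c$ be the cosine of the angle between $v$ and $w$, and let $\epsilon=\|v\|/\rho$. The update gives

$$c'=\frac{(1+\epsilon^2)c+2\epsilon}{1+\epsilon^2+2\epsilon c},\qquad\text{that is,}\qquad \operatorname{artanh}c'=\operatorname{artanh}c+2\operatorname{artanh}\epsilon .$$

On arrival and departure, $c_\pm=\sin(\chi_\pm+\arcsin(h_\pm\sigma_\pm/\rho))$. Hence

$$\operatorname{artanh}c_\pm=\operatorname{artanh}\sin\chi_\pm+\frac{\|v\|\sigma_\pm}\rho-\frac{\|v\|\langle v,e_\pm\rangle\sigma_\pm^2}{2\rho^2}+O(\rho^{-3}).$$

The difference of these two values is $2N\operatorname{artanh}\epsilon$. Dividing by $\operatorname{artanh}\epsilon=\epsilon+\epsilon^3/3+O(\epsilon^5)$ gives (3.3). ∎

### 3.3 Line search

Let $f$ be a coercive convex piecewise linear function on $\mathbb R^2$. A *band* is a maximal open interval of values above $\min f$ that contains no height of a vertex of the epigraph.

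For $\ell$ in a band, $\{f\le\ell\}$ is a polygon whose sides carry fixed gradients $a_0,\dots,a_{p-1}$. We list them counterclockwise and extend the indices periodically. Corner $j$ is $(a_j,a_{j+1})$, with data $v_j,T_j,P_j$, and it moves with velocity $v_j$ as $\ell$ increases. Define $L_j$ by $v_j-v_{j-1}=L_je_j$. The length $s_j(\ell)$ of side $j$ is then affine with slope $L_j$. Summing over one period, put

$$T=\sum T_j,\qquad P=\sum P_j=\sum L_j,\qquad \omega=TP/2 .$$

We call $\omega$ the *resonance number* of the band.

A run *departs along side $j$* if it is at corner $j-1$ with a vector $d$ satisfying $\langle d,e_j\rangle<0$ and $\tau_j:=\langle a_j,d\rangle\in(0,1]$. We call $\tau_j$ the *phase*. Write $\sigma_j=2\tau_j-1$ and $\rho_j=\|2d-v_j\|$, and let $\ell_j$ be the current value of $f$.

**Lemma 3.2.** *If $\rho_j$ is large, the search line meets the line traced by corner $j$ at the level*

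$$\ell_{j+1}=\ell_j-\frac{2\tau_j\,s_j(\ell_j)}{\rho_j+O(1)}.\tag{3.4}$$

*If this level is outside the band, the run leaves the band. Otherwise it next departs along side $j+1$ at level $\ell_{j+1}$, formula (3.3) relates $\sigma_j$ and $\sigma_{j+1}$, and*

$$\rho_{j+1}=\rho_j+L_{j+1}-\frac{h_{j+1}^2L_{j+1}\sigma_{j+1}^2}{2\rho_j^2}+O(\rho_j^{-3}).\tag{3.5}$$

*Proof.* The function $f$ is affine on the region swept out by side $j$, and it decreases there in the direction $-d$. The meeting point solves

$$s_j(\ell_j)e_j-(\ell_j-\ell_{j+1})v_j=-td.$$

Taking inner products with $a_j$ and $e_j$ gives $\ell_j-\ell_{j+1}=t\tau_j$ and $s_j(\ell_j)=t(\rho_j/2+O(1))$. This is (3.4).

Now apply Lemma 3.1 at corner $j$. The vectors $2d^+-v_j$ and $2d^+-v_{j+1}$ have the same component $h_{j+1}\sigma_{j+1}$ in the direction of $a_{j+1}$. Their components along $-e_{j+1}$ differ by $L_{j+1}$. Expanding their norms gives (3.5). ∎

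The vectors $d$ do not depend on the levels. They are the iterates of the continuous map $d\mapsto d+g/\|g\|^2$, where $g$ is the point of the closed polygonal line $a_0a_1\cdots a_{p-1}$ on the ray through $Jd$. We call this map the *direction recursion* of the cycle $(a_j)$.

## 4 Convergence analysis

### 4.1 Generic maxima of smooth functions

Put $q_i(x,u)=\operatorname{Hess}f_i(x)[u,u]$, and let $I$ be a nonempty set of indices. Where the gradients of the $f_j$, $j\in I$, are linearly independent, define a vector field $\mathcal S_I$ on $T\mathcal M$ by

$$\dot x=u,\qquad \nabla_tu\in\operatorname{span}\{\operatorname{grad}f_j:j\in I\},\qquad\langle\operatorname{grad}f_j,\nabla_tu\rangle=-q_j\quad(j\in I).$$

It generates the geodesics of the common level sets of these functions.

**Assumption 1.** For every $I$ and every $i\in I$, the following hold.

(a) There are only countably many points at which the $f_j$, $j\in I$, are equal and have linearly dependent gradients.

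(b) If these gradients are independent at $x$ and $u$ is a unit vector orthogonal to them, then $\mathcal S_I^{\,r}q_i(x,u)\ne0$ for some $r\ge0$.

**Lemma 4.1.** *Assumption 1 holds on a residual subset of $C^\infty(\mathcal M,\mathbb R^p)$.*

*Proof.* The 1-jets described in (a) form finitely many submanifolds. Their codimension is at least $(|I|-1)+(n-|I|+1)=n$ if $|I|\le n$, and at least $|I|-1\ge n$ otherwise. Transversality gives (a).

Next, $\mathcal S_I^{\,r}q_i$ equals $\nabla^{r+2}f_i[u,\dots,u]$ plus terms involving derivatives of order at most $r+1$. The equations $\mathcal S_I^{\,r}q_i=0$, $0\le r<2n$, therefore have codimension $2n$. The unit tangent bundle has dimension $2n-1$, so transversality gives (b). ∎

**Theorem 4.1.** *Suppose that Assumption 1 holds and $\{f\le f(x_1)\}$ is bounded. Then Algorithm 1 stops at a stationary point or has a stationary cluster point.*

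*Proof.* First, $f$ is not constant on any geodesic segment. Otherwise, by Baire's theorem and (a), some $f_i$ would be constant with nonzero gradient on a subsegment. That subsegment would give an orbit of $\mathcal S_{\{i\}}$ with $q_i=0$, contradicting (b).

The function $f$ decreases along each step, and $\Delta_k=f(x_k)-f(x_{k+1})$ is summable. By compactness, the step lengths $s_k$ are therefore finite and tend to zero.

Suppose that the run is infinite and has no stationary cluster point. Then $\|g_k\|\asymp1$. By (3.1), the unit search direction turns toward $-g_{k+1}$ by an angle $\theta_k\asymp k^{-1/2}$. Form a unit speed path in the unit tangent bundle that alternately follows the geodesic flow for time $s_k$ and turns for time $\theta_k$.

The iterations $K\le k<2K$ occupy a time of at least a constant times $\sqrt K$. By the Cauchy–Schwarz inequality, $\sum_{K\le k<2K}\sqrt{\Delta_k}=o(\sqrt K)$. We can thus select later and later blocks of consecutive iterations whose durations tend to infinity and on which

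$$\sum\sqrt{\Delta_k}\to0.\tag{4.1}$$

Along a subsequence, the corresponding paths converge locally uniformly to a Lipschitz curve $(x(t),u(t))$, $t\ge0$. We may also assume that the indicators of the flow times converge weakly to some $\alpha(t)\in[0,1]$. Each $x(t)$ is a cluster point, so $f(x(t))$ is constant. Upper semicontinuity of $\partial f$ gives, for almost every $t$ (see [2, Section 1.4]),

$$\dot x=\alpha u,\qquad\nabla_tu\in-(1-\alpha)\operatorname{conv}\{g/\|g\|:g\in\partial f(x)\}.\tag{4.2}$$

The set $E=\{\alpha>0\}$ has positive measure. Otherwise $x$ would be constant, and the inner product of $u$ with the least-norm element of $\partial f(x)$ would tend to $-\infty$.

Suppose that $q_i(x(t),u(t))\ne0$ for all $i$ active at $x(t)$. Consider the steps of the approximating paths near time $t$. Along such a step, every piece that is active somewhere on it has a second derivative bounded away from zero. Each of these pieces takes values in $[f(x_{k+1}),f(x_k)]$ on a set of length $O(\sqrt{\Delta_k})$. These sets cover the step, so $s_k=O(\sqrt{\Delta_k})$. By (4.1), $\alpha=0$ almost everywhere near $t$.

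We can therefore shrink $E$, keeping its measure positive, so that on $E$ the active set is a fixed $I$ and $q_i=0$ for a fixed $i\in I$. Since $\dot x\neq0$ almost everywhere on $E$, condition (a) also lets us assume that the active gradients are independent there.

A Lipschitz function has zero derivative almost everywhere on a set where it is constant. Applied to $f_j(x(t))$, $j\in I$, this gives $\langle\operatorname{grad}f_j,u\rangle=0$ almost everywhere on $E$. Applied once more, together with (4.2), it shows that the curve has velocity $\alpha\mathcal S_I$ almost everywhere on $E$. Applied successively to $q_i,\mathcal S_Iq_i,\dots$, it shows that all $\mathcal S_I^{\,r}q_i$ vanish almost everywhere on $E$. This contradicts (b). ∎

### 4.2 Piecewise linear functions

Piecewise linear functions on the plane violate Assumption 1. Their behavior is governed by the resonance numbers.

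**Theorem 4.2.** *Let $f=\max_i\{\langle a_i,\cdot\rangle+b_i\}$ be coercive on $\mathbb R^2$.*

*(1) If no resonance number is an integer, then every run reaches a minimizer in finitely many steps or converges to the unique minimizer.*

*(2) If all resonance numbers are irrational, then every run that does not reach a minimizer satisfies*

$$f(x_k)-\min f=k^{-1/2+o(1)}.$$

*(3) The hypothesis of (2) holds whenever the $a_i$ have algebraic coordinates, and also for almost every choice of the $a_i$. In both cases the $b_i$ are arbitrary.*

*Proof.* (1) Suppose that no iterate is a minimizer, and let $x_*$ be one. By (3.1), $\|d_k\|\to\infty$.

The run cannot stay forever at one point $x$. Indeed, $\langle g,x-x_*\rangle\ge f(x)-f(x_*)$ for $g\in\partial f(x)$, so (3.1) would give

$$\langle d_k,x-x_*\rangle\ge(f(x)-f(x_*))\|d_k\|^2-O(1),$$

which is impossible. Hence the values stay strictly above their limit $\ell_\infty$ and eventually lie in one band.

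After a reflection, we may assume that $g_{k+1}$ is a positive multiple of $Jd_k$ for some large $k$. The run then turns counterclockwise at a corner, possibly after moving to the end of its current side. From that time on, Lemma 3.2 applies.

By (3.5), $\rho_{mp+i}=Pm+c_i+o(1)$ for constants $c_i$. Summing (3.3) over one revolution gives

$$\tau_{(m+1)p+i}-\tau_{mp+i}\equiv-\omega m+c_i'+o(1)\pmod1.\tag{4.3}$$

Thus the second differences of $m\mapsto\tau_{mp+i}$ tend to $-\omega$ modulo one. Since $\omega\notin\mathbb Z$, among any three consecutive late terms at least one exceeds a fixed positive constant. Hence $\sum_m\tau_{mp+i}/\rho_{mp+i}=\infty$.

The total decrease is finite, so (3.4) forces $s_i(\ell_\infty)=0$ for every $i$. The sublevel sets therefore shrink to a single point, which is the unique minimizer.

(2) We now have $s_i(\ell)=L_i(\ell-\min f)$. By (3.4), revolution $m$ decreases $\log(\ell-\min f)$ by

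$$\frac2{Pm}\sum_iL_i\tau_{mp+i}+O(m^{-2}).$$

By (4.3), on late blocks of any fixed length, the phases $\tau_{mp+i}$ agree modulo one, up to $o(1)$, with a quadratic polynomial with leading coefficient $-\omega/2$. Weyl's theorem shows that their Cesàro mean is $1/2$. Partial summation gives $\ell-\min f=m^{-1+o(1)}$. By (3.3), revolution $m$ takes $\omega m+O(1)$ iterations, so $k\sim\omega m^2/2$.

(3) If the $a_i$ are algebraic, then $P$ is a positive algebraic number. By (3.2), $T$ is a positive linear form in logarithms of algebraic numbers with algebraic coefficients. Baker's theorem shows that $\omega$ is transcendental.

For each of the finitely many cyclic lists of indices, $\omega$ is analytic on the open set of gradients that form a cycle. It is nonconstant on every component, because stretching one gradient to infinity makes $T\to\infty$ while $P$ stays bounded away from zero. Hence $\omega$ is rational only on a null set. ∎

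## 5 Counterexamples

### 5.1 A convex piecewise linear problem

We construct a band of heptagons that shrink to a triangle. Sides $0,3,4$ will survive in the limit and are called *long*. Sides $1,2,5,6$ will vanish and are called *short*. The phases on the long sides must tend to zero from above.

Put $\beta=0.9$. Let $\bar\Phi_i=1$ for long sides and $\bar\Phi_i=1/3$ for short sides; these will be the mean values of $\sigma_i^2$. For a cycle $(a_0,\dots,a_6)$, define

$$C_1=\frac1{3P}\sum_i\|v_i\|^2T_i-\frac1{2P}\sum_iL_i\bar\Phi_i,\qquad C_2=\frac T{2P^2}\sum_ih_i^2L_i\bar\Phi_i,$$

$$A=\frac1P\sum_{\rm long}L_i,\qquad B=-\frac T{P^2}\sum_{\rm long}h_i^2L_i .$$

Define model values of $\rho_j$ and $\sigma_j$ by

$$r_3=0,\quad r_j-r_{j-1}=L_j,\qquad\varphi_0=-1,\quad\varphi_{j+1}=\varphi_j-T_jr_j.$$

**Lemma 5.1.** *There is a cycle with $L_3=L_4<0$ and all other $L_i>0$ such that:*

*(i) $\varphi_j$ is an odd integer for every long $j$;*

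*(ii) for short $i$, we have $\varphi_{7m+i}\equiv\varphi_i-2m\omega_i\pmod 2$, where $\sum_{l\ge1}l^{-1.05}/\operatorname{dist}(l\omega_i,\mathbb Z)<\infty$;*

*(iii) $C_1=C_2$, $\;B=(A+\beta)(1+\beta)$ and $0.17<A<0.18$.*

*Proof.* Take parameters $X,Y,H,\vartheta,\Lambda,D$ and a small $\varepsilon>0$. Set

$$v_0=(1,-e^{-\Lambda/\varepsilon}),\quad v_1=(X,Y),\quad v_3=(0,H),\quad v_2=v_3+\varepsilon D(-\cos\vartheta,\sin\vartheta).$$

Let $v_4,v_5,v_6$ be the mirror images of $v_2,v_1,v_0$ in the vertical axis. Define $a_i$ by $\langle a_i,v_{i-1}\rangle=\langle a_i,v_i\rangle=1$. Then

$$L_0=2,\qquad L_3=L_4=-\varepsilon D,\qquad r_{6-i}=-r_i,\qquad r_0+P/2=1.$$

We work near the values

$$X=1,\qquad Y=2\sqrt5-2,\qquad H=2\sqrt5,\tag{5.1}$$

with $0<\tan\vartheta<2$ and $\Lambda,D>0$. The $a_i$ then wind once counterclockwise.

As $\varepsilon\to0$, we have $\varepsilon T_0=\varepsilon T_6\to\Lambda$, and the other $T_i$ have finite limits. These limits, and those below, hold in $C^1$ with respect to the parameters. In the limit,

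$$L_1=\sqrt{(X-1)^2+Y^2},\qquad L_2=\sqrt{X^2+(H-Y)^2},\qquad P=2+2L_1+2L_2,$$

$$E:=h_1^2L_1+h_2^2L_2=\frac{Y^2}{L_1}+\frac{X^2H^2}{L_2}.$$

At (5.1), both $P$ and $E$ equal $P_*:=6\sqrt5-2$.

For a large integer $N_1$, put $\varepsilon=1/(2N_1)$ and $N_2=\lfloor N_1P_*/2\rfloor$. We impose five equations:

$$\sum_{i=0}^2T_i\Big(r_i+\frac P2\Big)=2N_1,\quad P\sum_{i=0}^2T_i=4N_2,\quad C_1=C_2,\quad PT_3=2,\quad B=(A+\beta)(1+\beta).\tag{5.2}$$

Multiply the first three by $\varepsilon$ and let $N_1\to\infty$. The limiting system is

$$\Lambda=1,\qquad \Lambda P=P_*,\qquad \frac{2\Lambda}{3P}=\frac{2\Lambda E}{3P^2},\qquad\operatorname{artanh}\sin\vartheta=\frac HP,$$

$$\frac{4\Lambda DH^2\cos^2\vartheta}{P^2}=\Big(\frac2P+\beta\Big)(1+\beta).$$

It is solved by (5.1), with $\tan\vartheta\approx0.40$ and a unique $D>0$. The linearization of $P=E=P_*$ at (5.1) is equivalent to

$$dX+2\,dH+(\sqrt5-2)\,dY=0,\qquad 8\sqrt5\,dX+4\,dH+5\,dY=0.\tag{5.3}$$

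Hence the Jacobian with respect to $(\Lambda,X,H,\vartheta,D)$ is nonsingular. For large $N_1$, the implicit function theorem gives a curve of solutions of (5.2), parametrized by $Y$ and $C^1$-close to the limiting curve.

Along this curve (iii) holds, because $A\to2/P_*\approx0.175$. The sums of $T_jr_j$ over the corners between consecutive long sides in revolution $m$ are

$$2N_1-2N_2+4N_2m,\qquad 2m,\qquad 2N_2-2N_1+4N_2m.$$

They are even, which gives (i).

The congruence in (ii) now follows. Modulo one, the four frequencies $\omega_i$ are $\pm PT_2/2$ and $\pm P(T_1+T_2)/2$. On the limiting curve, $P$ is constant and

$$T_1=\frac{\operatorname{arsinh}\frac{X^2-X+Y^2}Y-\operatorname{arsinh}\frac{Y(H-Y)-X^2}{XH}}{\sqrt{X^2+Y^2}},\qquad T_2=\frac1H\operatorname{arsinh}\frac{H-Y}X-\frac1P .$$

At (5.1), equations (5.3) give $dX/dY\approx-0.2850$ and $dH/dY\approx0.0245$. Hence $dT_1/dY\approx-0.052$ and $dT_2/dY\approx-0.042$. For large $N_1$, every $\omega_i$ therefore has a nonzero derivative in $Y$.

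The series in (ii) converges for almost every frequency. Indeed, the sum of the $0.99$-th powers of its terms is integrable over $[0,1]$. Thus (ii) holds for almost every $Y$ near $2\sqrt5-2$. ∎

We fix this cycle. The next lemma finds a resonant orbit of its direction recursion.

**Lemma 5.2.** *Let $d$ be a departure vector along side $0$ with phase $\tau\in[1/4,3/4]$ and sufficiently large norm. Then there are $\lambda\in(0,1)$ and $m_0\in\mathbb N$ with the following property. If the direction recursion starts from $\lambda d$ and this departure is given the index $7m_0$, then, for all $j=7m+i$ with $m\ge m_0$ and $0\le i<7$,*

$$\rho_j=Pm+O(1),\qquad\sigma_j\equiv\varphi_j+O(m^{-\beta})\pmod2,\qquad\tau_j=O(m^{-\beta})\ \text{ for long }j.$$

*The constants do not depend on $d$, and $m_0\to\infty$ as $\|d\|\to\infty$.*

*Proof.* Put $\xi_m=2\tau_{7m}$ and $z_m=mT(\rho_{7m}-r_{7m})$. Let $\Phi$ be the 2-periodic extension of $\sigma^2$ from $[-1,1]$. It is Lipschitz and has mean $1/3$.

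Suppose that $\xi_m\asymp m^{-\beta}$ and $z_m=O(1)$. By (3.3) and (3.5), throughout revolution $m$,

$$\sigma_j\equiv\varphi_j+\xi_m+O(1/m)\pmod2,\qquad\rho_j-r_j=\frac{z_m}{mT}+O(m^{-2}).$$

Since $\xi_m\gg1/m$, Lemma 5.1(i) gives $2\tau_j=\xi_m+O(1/m)$ on long sides, as an equality of real numbers. Summing (3.3) and (3.5) over the revolution, we obtain

$$\xi_{m+1}=\xi_m+\frac1m\Big(-z_m+\frac1{3P}\sum_i\|v_i\|^2T_i-\frac1{2P}\sum_iL_i\Phi(\varphi_{7m+i}+\xi_m)\Big)+O(m^{-2}),$$

$$z_{m+1}=z_m+\frac1m\Big(z_m-\frac T{2P^2}\sum_ih_i^2L_i\Phi(\varphi_{7m+i}+\xi_m)\Big)+O(m^{-2}).$$

On long sides, $\Phi=(1-\xi_m)^2$. Since $C_1=C_2$, the vector $Z_m=(\xi_m,z_m-C_1)$ satisfies

$$Z_{m+1}=Z_m+\frac1m\Big(MZ_m-\sum_{\rm short}\big(\Phi(\varphi_{7m+i}+\xi_m)-\tfrac13\big)w_i\Big)+O(m^{-2}),\qquad M=\begin{pmatrix}A&-1\\-B&1\end{pmatrix},$$

with constant vectors $w_i$.

We next remove the oscillating terms. The Fourier coefficients of $\Phi$ are $O(l^{-2})$. By Lemma 5.1(ii), the equation

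$$u_i(s)-u_i(s-2\omega_i)=\Phi(s)-\tfrac13$$

has a 2-periodic solution that is Hölder continuous with exponent $0.95$. Hence $\hat Z_m=Z_m-m^{-1}\sum_{\rm short}u_i(\varphi_{7m+i}+\xi_m)w_i$ satisfies

$$\hat Z_{m+1}=(I+M/m)\hat Z_m+O(m^{-1.95}).$$

By Lemma 5.1(iii), $M$ has eigenvalues $-\beta$ and $1+A+\beta$. Expand in the corresponding eigenvectors:

$$m^\beta\hat Z_m=S_m\,(1,A+\beta)+U_m\,(1,-1-\beta).$$

If $S_m\in[1/2,2]$, $|U_m|\le0.1$ and $m$ is large, then the assumptions on $\xi_m$ and $z_m$ hold, and

$$S_{m+1}=S_m+O(m^{-1.05}),\qquad U_{m+1}=\Big(1+\frac{1+A+2\beta}m\Big)U_m+O(m^{-1.05}).\tag{5.4}$$

It remains to choose $\lambda$. Define $\lambda_0$ by $2\lambda_0\tau=(2\lambda_0\|d\|/P)^{-\beta}$, and let $m_0=\lfloor2\lambda_0\|d\|/P\rfloor$. As $\|d\|\to\infty$, we have $\lambda_0\to0$ and $m_0\to\infty$.

Varying $\lambda/\lambda_0$ by $O(1/m_0)$ makes $\rho_{7m_0}-r_{7m_0}$ sweep $[-1,1]$, while $S_{m_0}+U_{m_0}=1+o(1)$. So there is a closed interval of values of $\lambda$ that $U_{m_0}$ maps onto $[-0.1,0.1]$ and on which $S_{m_0}\in[0.8,1.2]$.

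Suppose that $U_m$ maps a closed subinterval onto $[-0.1,0.1]$, and that $|U_l|\le0.1$ there for $m_0\le l\le m$. The errors in (5.4) are summable, so $S_m\in[1/2,2]$. The function $U_{m+1}$ is continuous in $\lambda$, because the direction recursion is continuous and the time of a departure with phase in $(0,1)$ is locally constant. By (5.4), $U_{m+1}$ takes values above $0.1$ and below $-0.1$. It therefore maps a smaller closed interval onto $[-0.1,0.1]$. Any $\lambda$ common to these nested intervals has the required property. ∎

**Theorem 5.1.** *There are a coercive maximum $f$ of 21 affine functions on $\mathbb R^2$ and a nonempty open set of starting points from which the cluster points of Algorithm 1 are the three vertices of a triangle. None of them is stationary, and $\lim_k f(x_k)>\min f$.*

*Proof.* **Step 1: the level sets.** Let $Q$ be a triangle with outer normals $a_0,a_3,a_4$, and set

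$$F(x)=\max_{0\le i\le6}\Big\{\langle a_i,x\rangle-\max_{y\in Q}\langle a_i,y\rangle\Big\}.$$

Then $\{F\le0\}=Q$ and $\min F<0$. Let $s_i(0)$ be the length of the side of $Q$ with normal $a_i$, taken to be zero for short $i$. For $0<\ell<\ell^*:=s_3(0)/|L_3|$, the sublevel set is a heptagon with side lengths $s_i(0)+L_i\ell$.

The five gradients other than $a_3,a_4$ define a pentagon $K=\{v:\langle a_i,v\rangle\le1\}$. Its vertices are close to $(\pm1,0)$, $(\pm1,2\sqrt5-2)$ and $(0,2\sqrt5)$. Since $\tan\vartheta<2$, its apex lies strictly below $v_3$. Thus pieces 3 and 4 are inactive above $\ell^*$, and $(\ell^*,\infty)$ is a band of pentagons.

**Step 2: a resonant run stays in the lower band.** Suppose that a run departs along side $0$ at a level near $\ell^*$, lands in $(0,\ell^*)$, and has the directions of Lemma 5.2. With $\epsilon_j=2\tau_j/(\rho_j+O(1))$, formula (3.4) reads

$$\ell_{j+1}=(1-\epsilon_jL_j)\ell_j-\epsilon_js_j(0).$$

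Let $\Pi_j$ be the product of the factors $1-\epsilon_lL_l$ for $7m_0\le l<j$. By Weyl's theorem, $2\tau_j$ has mean one on each short side, uniformly over long late blocks. On long sides it tends to zero. Since $\sum_{\rm short}L_i/P=1-A\in(0.82,0.83)$, we obtain

$$c\,(m/m_0)^{-0.85}\le\Pi_j\le C\,(m/m_0)^{-0.8},\qquad m=\lfloor j/7\rfloor,$$

with constants independent of $m_0$.

Moreover, $\epsilon_js_j(0)=O(m^{-1.9})$. Summation gives

$$\ell_j=\Pi_j\big(\ell_{7m_0}-O(m_0^{-0.9})\big).$$

For large $m_0$, the levels therefore stay positive and tend to zero. The cluster points are the vertices of $Q$.

**Step 3: the early iterations.** Let $x_1$ be the midpoint of side 1 at a large level $R$, so that $d_1=a_1/\|a_1\|^2$. We claim that, for each fixed $k$ and large $R$, the run follows the pentagon recursion up to time $k$, and $\langle Jd_k,x_k\rangle\ge c_kR$ with $c_k>0$.

This is true for $k=1$. If it is true for $k$, then the line search ends at a level $\ell\asymp R$, and $g_{k+1}$ is a positive multiple of $Jd_k$. Write $x_{k+1}=\ell v+O(1)$, where $v\in K$ and $\langle g_{k+1},v\rangle=1$. Then

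$$\langle Jd_{k+1},x_{k+1}\rangle=\ell\,\frac{\|d_k\|^2-\langle d_k,v\rangle}{\|d_k\|\,\|g_{k+1}\|}+O(1).$$

For $k=1$, the numerator is positive because $v$ is the apex of $K$, which is not on side 1. For $k\ge2$, it is positive because $d_k/\|d_k\|^2$ is interior to the polar of $K$, which is the convex hull of the five gradients. Indeed, for $k=2$ this vector lies strictly between $a_1$ and a point of the open edge $(a_2,a_5)$, and Step 3 of Algorithm 1 keeps it in the interior. This proves the claim.

**Step 4: steering into resonance.** We first prescribe the directions. Follow the pentagon recursion up to a departure along side 0, at time $k_1$, with $\|d\|$ very large. Multiply $d$ by $\lambda_1\in[1/2,1)$ and continue for one revolution, up to time $k_2$.

By (3.3) and (3.5), the phase at time $k_2$ is, modulo one and up to $o(1)$, an affine function of $\lambda_1$ with slope of order $\|d\|$. Choose $\lambda_1$ so that this phase lies in $[1/4,3/4]$. Then multiply by the factor $\lambda_2$ given by Lemma 5.2, and continue with the heptagon recursion.

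Let $x_k$ be obtained by moving to the nearest minimizer of $F$ along each of these directions. By Hoffman's bound [9], each $x_k$ depends continuously on $x_1$. For large $R$, Step 3 and Lemma 3.2 show that $F(x_{k_2})>\ell^*$ and that the subgradients up to time $k_2$ are the prescribed ones.

Decrease $R$ until just before $F(x_{k_2})$ first reaches $\ell^*$. None of the earlier search lines meets $Q$ during this change. So $Q$ stays on the same side of each line, and the subgradients do not change. We now have $F(x_{k_2})>\ell^*>F(x_{k_2+1})$, and Step 2 applies.

Finally, let $\psi$ be the increasing convex piecewise linear function with slopes $\lambda_1\lambda_2$, $\lambda_1$ and $1$. Place its breakpoints at $\ell^*$ and strictly between $F(x_{k_1+1})$ and $F(x_{k_1})$. Set $f=\psi\circ F$.

Where $\psi$ has slope $\lambda$, the vectors $\lambda d_k$ of the run on $f$ obey the recursion for $F$. Crossing the two breakpoints thus performs exactly the two prescribed multiplications. Hence $\{x_k\}$ is the run of Algorithm 1 on $f$.

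A small change of $x_1$ preserves $g_1$ and the finitely many strict inequalities used above. It therefore preserves all directions and the conclusion. ∎

**Remark 5.1.** The example transfers to the $2\times2$ positive definite matrices with the affine invariant metric. Replace a linear form $ay_1+a'y_2$ by $(a-a')\log X_{11}+a'\log\det X$ if $a\ge a'$, and by the symmetric expression otherwise. These functions are smooth and geodesically convex, and their gradients at diagonal matrices are diagonal. The matrices $\operatorname{diag}(e^{y_1},e^{y_2})$ form a totally geodesic Euclidean plane, on which the run is that of Theorem 5.1.

### 5.2 A problem on the sphere

In Theorem 5.1, the resonance was tuned through the slopes. On the sphere, the angles of a geodesic polygon change with its size, and the method can find a resonant level by itself.

For $y\in S^2$, with indices modulo three, put $B_i(y)=y_1+y_2+y_3+c\,y_{i+1}$. Define

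$$f(y)=\max_{i=1,2,3}\Big\{-\frac92\Big(\frac{y_i}{B_i(y)}\Big)^2\Big\}\tag{5.5}$$

on the positive octant, and $f=0$ elsewhere. This function is Lipschitz and piecewise smooth, hence semismooth. Runs started in the open octant remain in a compact subset of it.

**Theorem 5.2.** *For every sufficiently small $c>0$, there is a nonempty open set of starting points from which the cluster points of Algorithm 1 on (5.5) are the three vertices of a spherical triangle. None of them is stationary.*

*Proof.* Put $\mu=\min_iy_i/B_i$, and use $\ell=1-3\mu$ as the level, so that $f=-(1-\ell)^2/2$. For $0<\mu<1/(3+c)$, the sublevel sets are equilateral geodesic triangles. On their boundaries, each active gradient satisfies

$$\langle\operatorname{grad}f_i,(1,1,1)\rangle=-9\mu\,(1-(3+c)\mu)/B_i<0.\tag{5.6}$$

So these points are not stationary.

**Step 1: the return map.** Orient the triangles so that side 1 is traversed toward larger $y_2$. The three corners are congruent. Let $T(\ell)$ and $P(\ell)$ be the numbers (3.2) for one corner, let $\omega=TP/2$, and let $s(\ell)$ be the side length.

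Let $B^0$ and $B^1$ be the values of $B_1$ at the start and end of side 1. The two endpoints have the same coordinate sum, so $\lambda(\ell):=(B^0/B^1)^2<1$ for small $c>0$.

Consider a departure at level $\ell$ with phase $\tau$, and let $\rho=\|2d-v\|$ at the corner being left. The search circle makes an angle $O(\tau/\rho)$ with the side. Along a unit speed great circle, $(y_1/B_1)'$ is a constant multiple of $B_1^{-2}$. Also, $\int B_1^{-2}=\sin s/(B^0B^1)$ along the side. Hence the run reaches the next corner with phase $\lambda\tau+O(1/\rho)$, at the level

$$\ell_+=\ell-\frac{\kappa\tau}\rho+O(\rho^{-2}),\qquad\kappa=\frac{2\sqrt\lambda\,\sin s}{1-\ell}.\tag{5.7}$$

Parallel transport preserves $\|d\|$, so $\rho_+=\rho+P+O(1/\rho)$.

Let $\zeta=T(\ell)\rho/2$ modulo one, and put $b=-\kappa T'/2$. Lemma 3.1 and (5.7) give, modulo one,

$$\zeta_+\equiv\zeta+\omega(\ell)+b\tau+O(1/\rho),\qquad\tau_+\equiv\lambda\tau-\zeta_++O(1/\rho).\tag{5.8}$$

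**Step 2: the resonant level.** For $c=0$, the corners are proportional to the permutations of $(1-\ell,1-\ell,1+2\ell)$. With $\chi_\pm=\pm\chi$, direct computation gives

$$\sin^2\chi=\frac3{4+2\ell^2},\qquad\omega=2\sin\chi\operatorname{artanh}\sin\chi,\qquad\cos s=\frac{1-\ell^2}{1+2\ell^2},$$

$$T=\omega\,(1-\ell)(1+2\ell^2)\sqrt{(2+\ell^2)/3},\qquad\kappa T=2\omega\ell(2+\ell^2).$$

The equation $\omega=2$ has a simple root $\ell_*\approx0.3986$. There $\omega'/\omega\approx-0.605$ and $T'/T\approx-0.873$, so

$$b\approx1.50,\qquad\gamma:=\frac{\omega'/\omega}{T'/T}\approx0.69 .$$

Fix $c>0$ so small that the root persists, with $\omega'<0$, $1<b<2$, $0<\gamma<1$ and $1/2<\lambda<1$. From now on, coefficients are evaluated at this root.

**Step 3: a trapping region.** Put $\xi=\ell-\ell_*$ and $V=(\tau,\zeta)$, with $|\zeta|\le1/2$. When $V=O(\xi)$, equation (5.8) becomes

$$V_+\equiv GV+|\omega'|\xi\,(1,-1)+O(\xi^2+1/\rho),\qquad G=\begin{pmatrix}\lambda-b&-1\\b&1\end{pmatrix}.$$

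The matrix $G$ has nonreal eigenvalues of modulus $\sqrt\lambda$. Choose a norm in which it contracts by this factor. The map $V\mapsto GV+|\omega'|(1,-1)$ has the fixed point $V_*=(|\omega'|/b)(1,\lambda-1)$.

Consider the region

$$0<\xi<\xi_0,\qquad\rho\xi>K,\qquad\|V/\xi-V_*\|<\delta.\tag{5.9}$$

Since $\kappa|\omega'|/b=\gamma P$, in this region we have

$$\frac{\xi_+}\xi=1-\frac{\gamma P+O(\delta+\xi_0+1/K)}\rho,\qquad\frac{\rho_+}\rho=1+\frac{P+O(\xi_0)}\rho,$$

$$\|V_+/\xi_+-V_*\|\le\sqrt\lambda\,\delta+O(\xi_0+1/K).$$

Here the congruence for $\tau_+$ is an equality, because the predicted value is small and positive.

Choose $\delta$ small, and then $\xi_0$ small and $K$ large. Since $0<\gamma<1$, the region (5.9) is invariant. Along a run in this region, $\rho$ grows linearly with the number of sides traversed, so $\xi\to0$. The cluster points are the corners of the triangle at level $\ell_*$.

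**Step 4: entering the region.** Start at the point proportional to $(t,\cos\theta,\sin\theta)$, with $0<\theta<\pi/4$ and $t>0$ small. Both $t\|d_1\|$ and the unit search direction extend smoothly to $t=0$. There the former is positive and the latter is $(1,0,0)$.

For $c=t=0$, the first search circle attains its minimum at a corner of level

$$1-\frac{3\sin\theta}{2\sin\theta+\cos\theta},$$

with $g_2$ strictly between the two active gradients. This level ranges over $(0,1)$. For small $c$ and $t$, the same geometry holds on a fixed interval of $\theta$ whose levels cover a neighborhood of $\ell_*$.

Let $\tilde T$ be the number (3.2) for the corner $(g_2,a_+)$. Lemma 3.1, with $\tau_-=0$, shows that the first departure has

$$(\tau,\zeta)\equiv\tfrac\rho2\,(-\tilde T,T)+O(1/\rho)\pmod{\mathbb Z^2}.\tag{5.10}$$

At $t=0$, the ratio $\tilde T/T$ is analytic in $\theta$. For $c=0$, it is positive and tends to zero as $\theta\to0$, so it is nonconstant. It remains nonconstant for small $c$. Choose $\theta$ so that, at $t=0$, this ratio is irrational and the level lies in $(\ell_*,\ell_*+\xi_0)$.

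As $t\to0$, the quantity $\rho$ tends continuously to infinity and $t\rho$ converges. Replacing $\tilde T$ and $T$ in (5.10) by their values at $t=0$ therefore changes the right side by a constant plus $o(1)$. By Kronecker's theorem, some small $t>0$ gives a first departure in (5.9). Its phase lies in $(0,1)$, so the departure depends continuously on the starting point. All nearby starting points thus enter (5.9) as well. ∎

**Remark 5.2.** By (5.6), all subgradients at the three cluster points lie in an open half-space of $\mathbb R^3$ that excludes zero. Hence zero is not in the convex hull of their union, and the conclusion of [16, Theorem 4.2] fails for exact line search. The proof given there treats subgradients transported along the path of the iterates as close to the original ones. Around a spherical triangle, however, parallel transport is a nontrivial rotation. The example is unchanged under the retraction $(x+\eta)/\|x+\eta\|$, which traces the same great circles.

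## 6 Conclusions

With exact line search, the conjugate subgradient method without restarts has a stationary cluster point on generic maxima of smooth functions, in every dimension. It can nevertheless fail from open sets of starting points, both on a convex piecewise linear function in the plane and on an explicit semialgebraic function on the sphere. For convex piecewise linear functions in the plane, failure requires an integer resonance number, which Baker's theorem excludes for algebraic slopes.

The arithmetic theorem is proved here only in dimension two. Whether rational slopes guarantee convergence in every dimension remains open, as does the effect of inexact line search on the resonance.

## References

1. Asl, A., Overton, M.L.: Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517 (2017)
2. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer (1984)
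3. Baker, A.: Transcendental Number Theory. Cambridge University Press (1975)
4. Bethke, F., Griewank, A., Walther, A.: A semismooth conjugate gradients method – theoretical analysis. Optim. Methods Softw. 39, 911–935 (2024)
5. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
6. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. 7, 149–154 (1964)
7. Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer (1973)
8. Hlawka, E.: Gleichverteilung und Quadratwurzelschnecke. Monatsh. Math. 89, 19–44 (1980)
9. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49, 263–265 (1952)
10. Kuipers, L., Niederreiter, H.: Uniform Distribution of Sequences. Wiley (1974)
11. Lemaréchal, C.: An extension of Davidon methods to non differentiable problems. Math. Program. Stud. 3, 95–109 (1975)
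12. Neishtadt, A.I.: Capture into resonance and scattering on resonances in two-frequency systems. Proc. Steklov Inst. Math. 250, 183–203 (2005)
13. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. 12, 241–254 (1977)
14. Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596–627 (2012)
15. Sato, H., Iwai, T.: A new, globally convergent Riemannian conjugate gradient method. Optimization 64, 1011–1031 (2015)
16. Tang, C., Liang, S., Chen, H.: A Riemannian conjugate subgradient method for nonconvex and nonsmooth optimization on manifolds. arXiv:2509.05947 (2025)
17. Ważewski, T.: Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. Ann. Soc. Polon. Math. 20, 279–313 (1947)
18. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Stud. 3, 145–173 (1975)
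19. Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
20. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland (1970)
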